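\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\ds}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\toP}{\overset{\mathbb{P}}{\longrightarrow}}
\newcommand{\toS}{\overset{\mathcal{L}-s(f)}{\longrightarrow}}
\DeclareMathOperator{\av}{av}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remk}{Remark}

\title{One Martingale per Block: A Short Proof of the Central Limit Theorem for Volatility Functionals under Jump and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

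\begin{document}
\maketitle

\begin{abstract}
Chen (2024) established a rate-optimal stable central limit theorem for nonlinear functionals of the volatility matrix of a semimartingale observed with jumps and noise. This paper gives a short proof over the entire range of tuning parameters. On each estimation block, the spot estimator equals the average volatility, plus a martingale, plus a negligible remainder. One covariance calculation for this martingale gives both the nonlinearity bias and the asymptotic variance, so no division into big and small blocks is needed. Jumps are removed path by path. The same argument proves the companion theorem for positive semidefinite plug-ins. It uses four moments of the noise instead of eight, requires no smoothness of the drift, and admits a long-memory component in the volatility.

\medskip\noindent
\textit{Keywords:} volatility functionals, pre-averaging, microstructure noise, jumps, stable convergence.
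\end{abstract}

\section{Introduction}\label{sec:intro}
Regression coefficients, precision matrices and principal components are nonlinear functions of a covariance matrix. In high-frequency statistics the covariance matrix is a stochastic process $c$, and the corresponding targets are the integrals
\begin{equation}\label{def.S}
S(g)_t=\int_0^t g(c_s)\ds s,
\end{equation}
where $g$ takes values in $\R^r$; see \cite{lx16,ltt17,ax19}. They have to be estimated from data that contain both jumps and microstructure noise.

For linear $g$, noise can be handled by pre-averaging \cite{pv09,j09,jpv10,ckp10} and jumps by truncation \cite{m09,jp12}. For nonlinear $g$ without noise, \cite{jr13} showed that a Riemann sum of plugged-in spot estimates obeys a central limit theorem (CLT) after a second-order bias correction. Later work covers functions with singularities \cite{ltt17}, long-memory volatility \cite{ll21} and general kernels \cite{fpw24}.

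Chen \cite{c24} joined these two lines. The main result there, Theorem 1, which first appeared in \cite{c18}, is a functional stable CLT at the optimal rate. We know of no other proof of it. The proof in \cite{c24} cuts every estimation block into big and small sub-blocks, whose length ratio is an extra parameter sent to infinity. It estimates mixed moments of pre-averaged signal and noise up to order eight. It also calls on arguments of \cite{j09} for Gaussian moments and for stability, on \cite{jr13} for the discretization error, and on moment bounds for Poisson integrals.

We prove the same theorem without these steps. Apart from textbook martingale theory, the only result we quote is Jacod's general limit theorem for martingale arrays, which \cite{c24} uses as well. The four difficulties are treated as follows.
\begin{itemize}
\item \textit{Dependence}. The square of a pre-averaged return, with its diagonal removed, is a martingale. Koike \cite{k13,k14} used such a representation for linear functionals, and his work is the closest precedent for our method. We observe that two of these martingales satisfy the Gaussian product formula of Isserlis, with an error small enough for the bias correction. The estimator's own blocks can then serve as the martingale array.
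\item \textit{Stochastic volatility}. We expand around the block average of $c$, which \cite{ltt17,c24} use for spatial localization. The first-order discretization error is then exactly zero.
\item \textit{Jumps}. An elementary inequality separates the jumps from everything else. Their contribution is a function of the path of jumps alone, and tends to zero for almost every path.
\item \textit{Stable convergence}. The block martingales are asymptotically orthogonal to every fixed martingale, because their integrands have short memory. This gives stability. It also disposes of the interaction between estimation error and volatility movements.
\end{itemize}
Sections \ref{sec:model} and \ref{sec:method} recall the model and the estimators of \cite{c24}. Section \ref{sec:asymp} states the theorems and Section \ref{sec:conclude} concludes. The appendices contain the assumptions and all proofs.

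\section{Setting}\label{sec:model}
\subsection{Signal}
On a filtered space $(\Omega,\F,(\F_t),\mathbb P)$ satisfying the usual conditions, let
\[
X_t=X_0+\int_0^tb_s\ds s+\int_0^t\sigma_s\ds W_s+J_t,\qquad c_t=\sigma_t\sigma_t^\T .
\]
Here $X$ is $\R^d$-valued and $W$ is a standard Brownian motion. The process $J$ is the sum of its jumps, whose sizes are summable to a power $\nu\in[0,1)$. The volatility $c$ is a semimartingale that stays locally in compact convex sets $\s_m$ of positive semidefinite matrices.

\subsection{Noise}
The observed process is $Y_t=X_t+\e_t$. Given the strict past, $\e_t$ is centered and has a finite fourth moment, and its covariance is given by a semimartingale $\gamma$. Appendix \ref{sec:assump} states the conditions precisely and checks that the model of \cite{c24} satisfies them.

\subsection{Sampling}
We observe $Y$ at the times $j\Delta_n$, where $\Delta_n\to0$. For a process $U$ we put $\Delta^n_jU=U_{j\Delta_n}-U_{(j-1)\Delta_n}$.

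\subsection{Notations}
We write $\|\cdot\|$ for a fixed norm on vectors, matrices or tensors, $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$, and $x^{\otimes2}=x\otimes x$. The derivatives $\partial g(x)$ and $\partial^2g(x)$ act linearly on matrices and on four-index tensors; for example $\partial^2g(x)A=\sum\partial^2_{pq,p'q'}g(x)A^{pq,p'q'}$. The arrow $\toS$ means $\F$-stable convergence in law in the Skorokhod space.

\section{Methodology}\label{sec:method}
All estimators and tuning ranges in this section are those of \cite{c24}.

\subsection{Estimator of stochastic volatility matrix}
Let $\varphi\not\equiv0$ be continuous, zero outside $(0,1)$, and piecewise $\mathcal C^1$ with a piecewise Lipschitz derivative. Put $\varphi^n_p=\varphi(p/l_n)$ and $\psi_n=\sum_p(\varphi^n_p)^2$. For a process $U$ let
\[
\overline U^n_j=\psi_n^{-1/2}\sum_{p=1}^{l_n-1}\varphi^n_p\,\Delta^n_{j+p-1}U,\qquad
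\widehat U^n_j=\frac1{2\psi_n}\sum_{p=0}^{l_n-1}(\varphi^n_{p+1}-\varphi^n_p)^2(\Delta^n_{j+p}U)^{\otimes2}.
\]
The spot estimator is
\[
\widehat c^{\,n}_j=\frac1{(k_n-l_n)\Delta_n}\sum_{p=1}^{k_n-l_n+1}\Big[(\overline Y^n_{j+p})^{\otimes2}\ind{\|\overline Y^n_{j+p}\|\le\nu_n}-\widehat Y^n_{j+p}\Big].
\]
Omitting the offsets $\widehat Y^n_{j+p}$ gives the positive semidefinite estimator $\widetilde c^{\,n}_j$.

\subsection{Correction of nonlinearity bias}
Let $m_n=\lfloor\theta'\Delta_n^{-1/2}\rfloor$ with $\theta'>0$, and $\widehat\gamma^n_j=(2m_n)^{-1}\sum_{p=1}^{m_n}(\Delta^n_{j+p}Y)^{\otimes2}$. With $\Xi,\Sigma$ from (\ref{def.Xi}) and $\delta$ from (\ref{tuning.psd}), the corrections are
\[
\widehat B(g)^n_j=\frac{\partial^2g(\widehat c^{\,n}_j)\,\Xi(\widehat c^{\,n}_j,\widehat\gamma^n_j)}{2k_n\Delta_n^{1/2}},\qquad
\widetilde B(g)^n_j=\frac{\partial^2g(\widetilde c^{\,n}_j)\,\Sigma(\widetilde c^{\,n}_j)}{2k_n\Delta_n^{1/2+\delta}}.
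\]

\subsection{Estimators of functionals}
\begin{defn}
Let $N^n_t=\lfloor t/(k_n\Delta_n)\rfloor$. Set
\[
\widehat S(g)^n_t=\frac t{N^n_t}\sum_{i=0}^{N^n_t-1}\Big[g(\widehat c^{\,n}_{ik_n})-\widehat B(g)^n_{ik_n}\Big],
\]
with the value $0$ if $N^n_t=0$. Define $\widetilde S(g)^n$ likewise from $\widetilde c^{\,n}$ and $\widetilde B(g)^n$.
\end{defn}
The factor $t/N^n_t$ includes the finite-sample adjustment of \cite{c24}. The only requirement on $g$ is
\begin{equation}\label{g.cond}
g\text{ is }\mathcal C^3\text{ on a neighborhood of each }\s_m .
\end{equation}
Neighborhoods are taken among symmetric matrices, the only directions in which $g$ is differentiated. In \cite{c24} they are taken within the positive semidefinite cone, which is the same thing when $\s_m$ consists of definite matrices. If $\s_m$ meets the boundary of the cone, $\widehat c^{\,n}_j$ may be indefinite and $g$ must be extended for the estimator to be defined; any $\mathcal C^3$ extension is allowed. Summands whose argument falls outside the neighborhoods may be defined arbitrarily.

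\subsection{Tuning parameters}
Fix $\theta,\varrho,\alpha>0$, and let $l_n=\lfloor\theta\Delta_n^{-1/2-\delta}\rfloor$, $k_n=\lfloor\varrho\Delta_n^{-\kappa}\rfloor$, $\nu_n=\alpha\Delta_n^\rho$. For $\widehat S(g)^n$ we take
\begin{equation}\label{tuning}
\delta=0,\qquad \tfrac23\vee\tfrac{2+\nu}4<\kappa<\tfrac34,\qquad \tfrac14+\tfrac{1-\kappa}{2-\nu}\le\rho<\tfrac12 .
\end{equation}
For $\widetilde S(g)^n$ we take
\begin{equation}\label{tuning.psd}
\tfrac1{10}<\delta<\tfrac12,\quad
\tfrac{2+2\delta}3\vee\big(\tfrac{2+\nu}4+\tfrac{(2-\nu)\delta}2\big)<\kappa<\tfrac34+\tfrac\delta2,\quad
\tfrac14+\tfrac\delta2+\tfrac{1-\kappa}{2-\nu}\le\rho<\tfrac12 .
\end{equation}

\section{Asymptotics}\label{sec:asymp}
\subsection{Elements}
Let $\phi_0(s)=\int_s^1\varphi(t)\varphi(t-s)\ds t$ and $\phi_1(s)=\int_s^1\varphi'(t)\varphi'(t-s)\ds t$. For symmetric matrices $x,z$ put
\[
\Pi(x,z)^{pq,p'q'}=x^{pp'}z^{qq'}+x^{pq'}z^{qp'},\qquad \Pi(x)=\Pi(x,x),
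\]
and
\begin{equation}\label{def.Xi}
\Xi(x,z)=2\theta\int_0^1\Pi\Big(\frac{\phi_0(s)\,x+\theta^{-2}\phi_1(s)\,z}{\phi_0(0)}\Big)\ds s,\qquad \Sigma(x)=\Xi(x,0).
\end{equation}
Expanding by bilinearity gives the three-term formula $\Xi=\Sigma+\Theta+\Upsilon$ of \cite[(4.2)--(4.3)]{c24}.

\begin{defn}
$Z_\Xi(g)$ is a continuous process on an extension of the probability space which, given $\F$, is centered Gaussian with independent increments and covariance
\[
\mathcal V_\Xi(g)_t=\int_0^t\sum_{p,q,p',q'}\partial_{pq}g(c_s)\,\partial_{p'q'}g(c_s)^\T\,\Xi(c_s,\gamma_s)^{pq,p'q'}\ds s .
\]
$Z_\Sigma(g)$ is defined in the same way with $\Sigma(c_s)$ in place of $\Xi(c_s,\gamma_s)$.
\end{defn}

\subsection{Central limit theorems}
The next two statements contain Theorems 1 and 2 of \cite{c24}.

\begin{thm}\label{CLT}
Under Assumptions \ref{A1}, \ref{A2}, condition (\ref{g.cond}) and the tuning (\ref{tuning}),
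\[
\Delta_n^{-1/4}\big[\widehat S(g)^n-S(g)\big]\toS Z_\Xi(g).
\]
\end{thm}

\begin{thm}\label{CLT.psd}
Under Assumptions \ref{A1}, \ref{A2}, condition (\ref{g.cond}) and the tuning (\ref{tuning.psd}),
\[
\Delta_n^{-1/4+\delta/2}\big[\widetilde S(g)^n-S(g)\big]\toS Z_\Sigma(g).
\]
\end{thm}

A footnote in Section 2.1 of \cite{c24} leaves long-memory volatility open. Our proof also covers a component driven by fractional Brownian motion with Hurst index above $1/2$. The noise-free counterpart is due to \cite{ll21}.

\begin{prop}\label{long}
Both theorems remain true if $c$ is the sum of a semimartingale and an adapted process whose paths are locally H\"older continuous of some order $\varpi>1/2$.
\end{prop}

\section{Conclusion}\label{sec:conclude}
The limit theory rests on the representation of the spot estimator in Lemma \ref{lem.rep}, and on the covariance and orthogonality of its martingale part. The proof also explains the tuning. If $h$ is the length of a block and $\eta$ the size of the spot estimation error, the range of $\kappa$ enters through $\eta^4\ll h\ll\eta^2$. The further lower bound on $\kappa$ involving $\nu$ says exactly that the range of $\rho$ is nonempty.

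\appendix
\section{Assumptions}\label{sec:assump}
There are stopping times $\tau_m\uparrow\infty$, constants $K_m$, compact convex sets $\s_m$ of positive semidefinite matrices, and a number $\nu\in[0,1)$ with the following properties.

\begin{assumption}[signal]\label{A1}
The processes $b,\sigma$ are progressively measurable and $c$ is a semimartingale. For $t\le\tau_m$, $\|b_t\|\le K_m$ and $c_t\in\s_m$. The adapted c\`adl\`ag process $J$ is the sum of its jumps, and its nonzero jumps $y_1,y_2,\dots$ in any bounded interval satisfy $\sum_q\|y_q\|^\nu<\infty$ almost surely.
\end{assumption}

\begin{assumption}[noise]\label{A2}
Each $\e_t$ is $\F_t$-measurable, $\E\e_0=0$ and $\E\|\e_0\|^4<\infty$. There is a semimartingale $\gamma$, bounded by $K_m$ on $[0,\tau_m]$, such that for each $t>0$, almost surely on $\{t\le\tau_m\}$,
\[
\E(\e_t|\F_{t-})=0,\qquad \E(\e_t^{\otimes2}|\F_{t-})=\gamma_{t-},\qquad \E(\|\e_t\|^4|\F_{t-})\le K_m .
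\]
\end{assumption}

These follow from Assumptions A-$\nu$ and A-$\gamma$ of \cite{c24}. The conditions on $b$ and $c$ are part of A-$\nu$. There $J$ is a Poisson integral whose jump sizes $y$ satisfy $\|y\|^\nu\wedge1\le\Gamma_m$ up to $\tau_m$, with $\Gamma_m$ integrable for the intensity measure. So $\sum(\|y_q\|^\nu\wedge1)$ over $[0,t\wedge\tau_m]$ has finite mean, which gives Assumption \ref{A1}.

The noise in \cite{c24} is constructed as in \cite{j09}. Given the $\sigma$-field $\F^{(0)}$ of the signal, the $\e_t$ are independent and centered, with covariance $\gamma_t$ and locally bounded moments up to order eight. Their conditional laws are adapted, so martingales of the signal remain martingales in $(\F_t)$. Now $\F_{t-}\subset\F^{(0)}\vee\sigma(\e_s:s<t)$. Also $\gamma_t=\gamma_{t-}$ almost surely for fixed $t$, because $\gamma$ is an It\^o semimartingale there. The tower property gives Assumption \ref{A2}.

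\section{Theoretical preliminaries for proofs}\label{apdx:prelim}
Fix a horizon $T$, take $n$ large, and drop $n$ from the notation. Constants $K$, including those implicit in $O(\cdot)$, are nonrandom and do not depend on $n$ or on running indices. The five items below hold under either tuning.

\medskip\noindent
I. \textit{Scales.} Put
\[
h=k\Delta,\qquad \eta=(k\Delta^{1/2+\delta})^{-1/2},\qquad \mu=\sqrt h/\eta,\qquad u=\sqrt\psi\,\nu_n .
\]
The normalizing factor in the theorems is $\mu/h$. The choice of $l$ and the bounds on $\kappa$ give
\begin{equation}\label{scales}
\mu\to0,\qquad \eta^4/h\to0,\qquad l/k=\theta\eta^2\big(1+O(1/l)\big),\qquad 1/l\le Kl\Delta\le K\eta^2h .
\end{equation}
Hence $\eta\to0$, $1/l=o(h)$ and $k^{-1/2}\le K\eta^2\sqrt h=o(h)$. Since $\psi=l\phi_0(0)+O(1)$, the bounds on $\rho$ give
\begin{equation}\label{scales.u}
u^{2-\nu}\le Kh,\qquad u\to0,\qquad lu\to\infty .
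\end{equation}
The index $i$ labels the blocks $[t_i,t_{i+1}]$, where $t_i=ih$ and $0\le i<N_T$. The index $a$ labels smoothing windows and $j$ labels observations. We write
\[
\E_i=\E(\cdot|\F_{t_i}),\qquad \bar c_i=\frac1h\int_{t_i}^{t_{i+1}}c_s\ds s,\qquad \av_i(x_a)=\frac1{k-l}\sum_{a=ik+1}^{ik+k-l}x_a .
\]

\medskip\noindent
II. \textit{Localization.} A locally bounded semimartingale is special. In its canonical decomposition, the martingale part and the total variation of the other part are locally bounded \cite[Section I.4]{js03}. Decrease $\tau=\tau_m$ accordingly for $c$ and $\gamma$, and replace $b_t,\sigma_t,\e_t,\gamma_t$ by
\[
b_t\ind{t\le\tau},\qquad \sigma_{t\wedge\tau},\qquad \e_t\ind{t\le\tau},\qquad \gamma_t\ind{t<\tau}.
\]
As $\{t\le\tau\}\in\F_{t-}$, the assumptions persist. Nothing changes up to time $T$ on $\{\tau_m>T\}$, whose probability tends to one with $m$. So we may assume that the assumptions hold with $\tau_1=\infty$, and that each of $c,\gamma$ is a bounded martingale plus a process of bounded total variation. By Doob's inequality and (\ref{scales}), the oscillations
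\[
\omega_i=\sup_{t_i\le s\le t_{i+1}}\big(\|c_s-c_{t_i}\|+\|\gamma_s-\gamma_{t_i}\|\big)
\]
then satisfy
\begin{equation}\label{osc}
\omega_i\le K,\qquad \sum_i\E\omega_i^2\le K,\qquad \eta^2\sum_i\|\omega_i\|_2\le K\eta^2h^{-1/2}\to0 .
\end{equation}

\medskip\noindent
III. \textit{Innovations and weights.} Let $\G_j=\F_{j\Delta}$, write $\e_j$ for $\e_{j\Delta}$, and put
\[
\xi_j=\Delta^{-1/2}\int_{(j-1)\Delta}^{j\Delta}\sigma_s\ds W_s,\qquad c^*_j=\frac1\Delta\int_{(j-1)\Delta}^{j\Delta}c_s\ds s,\qquad \gamma^*_j=\gamma_{j\Delta-}.
\]
At the origin take $\G_{-1}$ trivial, $\xi_0=0$, $c^*_0=0$ and $\gamma^*_0=\E\e_0^{\otimes2}$. Given $\G_{j-1}$, all moments of $\xi_j$ and the fourth moment of $\e_j$ are bounded. Since $\xi_j$ is $\F_{j\Delta-}$-measurable,
\begin{equation}\label{md}
\xi_j,\quad \e_j,\quad \xi_j^{\otimes2}-c^*_j,\quad \e_j^{\otimes2}-\gamma^*_j,\quad \xi_j\otimes\e_j,\quad \e_{j-1}\otimes\e_j
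\end{equation}
are $(\G_j)$-martingale differences, bounded in $L^2$.

The weights $w_p=\psi^{-1/2}\varphi_p$ and $\dot w_p=-(\psi\Delta)^{-1/2}(\varphi_{p+1}-\varphi_p)$ vanish unless $0\le p<l$. As $\varphi$ is Lipschitz and $\varphi'$ has bounded variation,
\begin{equation}\label{weights}
|w_p|\le Kl^{-1/2},\quad |\dot w_p|\le K\Delta^\delta l^{-1/2},\quad \sum_pw_p^2=1,\quad \sum_p|\dot w_p^2-\dot w_{p-1}^2|\le K/l .
\end{equation}
For the same reason $\phi_0,\phi_1$ are Lipschitz, and Riemann summation gives, for $0\le e<l$,
\begin{equation}\label{riemann}
\sum_pw_pw_{p+e}=\frac{\phi_0(e/l)}{\phi_0(0)}+O(1/l),\qquad
\sum_p\dot w_p\dot w_{p+e}=\frac{\Delta^{2\delta}\phi_1(e/l)}{\theta^2\phi_0(0)}+O(1/l).
\end{equation}
Define
\[
v_{a,j}=w_{j-a}\xi_j+\dot w_{j-a}\e_j,\qquad V_{a,j}=\sum_{j'\le j}v_{a,j'},\qquad V_a=\sum_jv_{a,j}.
\]
Summing the noise by parts,
\begin{equation}\label{Ybar}
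\Delta^{-1/2}\,\overline Y_{a+1}=V_a+D_a+\Delta^{-1/2}\,\overline J_{a+1},\qquad
D_a=\Delta^{-1/2}\sum_jw_{j-a}\int_{(j-1)\Delta}^{j\Delta}b_s\ds s .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{drift}
\|D_a\|^2\le\int_{a\Delta}^{(a+l)\Delta}\|b_s\|^2\ds s\le K\eta^2h .
\end{equation}

\medskip\noindent
IV. \textit{Martingale inequalities.} For martingale differences $z_j$ and $q\ge2$, the inequalities of Burkholder and Rosenthal \cite[Theorems 2.10, 2.12]{hh80} give
\begin{gather*}
\Big\|\sum_jz_j\Big\|_q^2\le K_q\sum_j\|z_j\|_q^2,\\
\E\Big\|\sum_jz_j\Big\|^q\le K_q\,\E\Big(\sum_j\E(\|z_j\|^2|\G_{j-1})\Big)^{q/2}+K_q\sum_j\E\|z_j\|^q .
\end{gather*}
The first yields $\|V_{a,j}\|_4\le K$. Next let $z_{a,j}$ be martingale differences in $j$ that vanish unless $a\le j\le a+l$. A block involves at most $k$ values of $j$, each in at most $l+1$ windows. So the first inequality also yields
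\begin{equation}\label{avg}
\Big\|\av_i\Big(\sum_jz_{a,j}\Big)\Big\|_q\le K_q\frac l{\sqrt k}\,\max_{a,j}\|z_{a,j}\|_q .
\end{equation}

\medskip\noindent
V. \textit{Jacod's theorem} (\cite[Theorem IX.7.28]{js03}, \cite[Theorem 2.2.15]{jp12}). Let $\zeta_i$ be $\F_{t_{i+1}}$-measurable vectors in $L^4$ with $\E_i\zeta_i=0$, and let $\mathcal V$ be a continuous adapted process. Suppose that for every $t$ and every square-integrable martingale $L$,
\begin{equation}\label{jacod}
\sum_{i<N_t}\E_i\zeta_i^{\otimes2}\toP\mathcal V_t,\qquad
\sum_{i<N_t}\E_i\|\zeta_i\|^4\toP0,\qquad
\sum_{i<N_t}\E_i\big[\zeta_i(L_{t_{i+1}}-L_{t_i})\big]\toP0 .
\end{equation}
Then the process $\sum_{i<N_t}\zeta_i$ converges stably in law to a continuous process which, given $\F$, is centered Gaussian with independent increments and covariance $\mathcal V$.

\section{Derivation for Theorem \ref{CLT}}\label{apdx:thm1}
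\subsection{Properties of spot estimator: I. jumps}
\begin{lem}\label{lem.jump}
With the sum taken over $0\le a\le T/\Delta-l$,
\[
\frac1k\sum_a\Big\|\Delta^{-1}\,\overline Y_{a+1}^{\otimes2}\ind{\|\overline Y_{a+1}\|\le\nu_n}-(V_a+D_a)^{\otimes2}\Big\|\toP0 .
\]
\end{lem}

\begin{proof}
The ratio $\Lambda=\nu_n/\sqrt\Delta$ grows like a positive power of $1/\Delta$; assume $\Lambda\ge4$. The function
\[
f(x)=\min\big\{\|x\|,\ \max(\|x\|^{-1},\Lambda^{-1})\big\},\qquad f(0)=0,
\]
is $1$-Lipschitz with values in $[0,1]$. For all $v,x\in\R^d$,
\begin{equation}\label{elem}
\big\|(v+\Lambda x)^{\otimes2}\ind{\|v+\Lambda x\|\le\Lambda}-v^{\otimes2}\big\|\le K\|v\|^2\ind{\|v\|>\sqrt\Lambda}+K\Lambda^2f(x).
\end{equation}
If $\|v\|>\Lambda/2$, the first term on the right suffices. Suppose $\|v\|\le\Lambda/2$. If the indicator on the left is one, then $\|x\|\le3/2$ and the left side is at most $K\Lambda^2\|x\|\le K\Lambda^2f(x)$. If it is zero, the left side is at most $K\|v\|^2$, while $\|x\|>1/2$ gives $\Lambda^2f(x)\ge\Lambda$. This proves (\ref{elem}). In view of (\ref{Ybar}), we apply it with $v=V_a+D_a$ and $x=x_a:=\overline J_{a+1}/\nu_n$.

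\textit{The first term.} Let $\e''_j$ be $\e_j\ind{\|\e_j\|>\sqrt l}$ minus its conditional mean given $\G_{j-1}$. Write $v=v'+v''$ with $v''=\sum_j\dot w_{j-a}\e''_j$. The fourth moment bound gives $\E\|\e''_j\|^2\le K/l$, so $\E\|v''\|^2\le K/l$. Since $\|\e_j-\e''_j\|\le2\sqrt l$, the $l$ martingale differences that make up $v'-D_a$ have conditional $q$-th moments at most $K_q/l$, for every $q\ge2$. By Rosenthal's inequality and (\ref{drift}), all moments of $v'$ are bounded. Thus, for $q$ large enough,
\[
\E\|v\|^2\ind{\|v\|>\sqrt\Lambda}\le4\,\E\|v'\|^2\ind{\|v'\|>\sqrt\Lambda/2}+4\,\E\|v''\|^2\le K_q\Lambda^{-q}+K/l=o(h).
\]
There are at most $Kk/h$ windows, so the contribution of this term tends to zero in $L^1$.

\textit{The second term.} By (\ref{scales.u}), $\Lambda^2/k=u^2/(\psi h)\le Ku^\nu/l$. Fix a path, with nonzero jumps $y_1,y_2,\dots$ in $[0,T]$, and fix an integer $P$. A jump $y$ in $((j-1)\Delta,j\Delta]$ contributes $\varphi_{j-a}y/u$ to $x_a$. It therefore affects fewer than $l$ windows, and changes $f$ in each by at most $(K\|y\|/u)\wedge1\le K(\|y\|/u)^\nu$. For large $n$ no window contains two of $y_1,\dots,y_P$. Hence
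\[
\frac{u^\nu}l\sum_af(x_a)\le u^\nu\sum_{q\le P}\frac1l\sum_pf(\varphi_py_q/u)+K\sum_{q>P}\|y_q\|^\nu .
\]
For fixed $y\ne0$, the Lipschitz property gives
\[
\frac1l\sum_pf(\varphi_py/u)\le\int_0^1f(\varphi(s)y/u)\ds s+\frac{K\|y\|}{lu}.
\]
The integrand is zero where $\varphi(s)=0$. Elsewhere it tends to zero, as $u\to0$ and $\Lambda\to\infty$. So the right side tends to zero by dominated convergence and (\ref{scales.u}). Let $n\to\infty$ and then $P\to\infty$.
\end{proof}

\begin{remk}
The corresponding bound in \cite[Appendix C.1]{c24} involves the power $2+2/(1-2\rho)$ of a pre-averaged return. This exceeds ten throughout (\ref{tuning}), while eight moments of the noise are assumed. Splitting the noise at $\sqrt l$ avoids the difficulty.
\end{remk}

\subsection{Properties of spot estimator: II. continuous part}
Remove the diagonal from $V_a^{\otimes2}$ and average over the block:
\begin{equation}\label{def.M}
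Q_a=V_a^{\otimes2}-\sum_jv_{a,j}^{\otimes2}=\sum_j\big(V_{a,j-1}\otimes v_{a,j}+v_{a,j}\otimes V_{a,j-1}\big),\qquad M_i=\av_i(Q_a).
\end{equation}
Only the indices $ik<j<(i+1)k$ occur in $M_i$. So $M_i$ is $\F_{t_{i+1}}$-measurable and $\E_iM_i=0$. Put $\Xi_i=\Xi(c_{t_i},\gamma_{t_i})$.

\begin{lem}\label{lem.cov}
We have $\|M_i\|_4\le K\eta$ and $\sum_i\E\|\E_iM_i^{\otimes2}-\eta^2\Xi_i\|\to0$.
\end{lem}

\begin{proof}
Conditioning on $\G_{j-1}$ shows that the summands in (\ref{def.M}) have $L^4$-norm at most $Kl^{-1/2}$. The first claim follows from (\ref{avg}).

Take windows $a,a'$ in block $i$. If $|a-a'|\ge l$, then $\E_i(Q_a\otimes Q_{a'})=0$. Otherwise put
\[
C_j=w_{j-a}w_{j-a'}\,c_{t_i}+\dot w_{j-a}\dot w_{j-a'}\,\gamma_{t_i}.
\]
This matrix is $\F_{t_i}$-measurable and $O(1/l)$. By (\ref{md}), it differs from $\E(v_{a,j}\otimes v_{a',j}|\G_{j-1})$ by at most $K\|\omega_i\|_2/l$ in $L^2$, and both vanish for all but $l$ values of $j$. Write $\approx$ for equality up to an error of $L^1$-norm at most $K(\|\omega_i\|_2+1/l)$. Using $\|V_{a,j}\|_4\le K$, and then orthogonality of martingale differences,
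\[
\sum_j\E_i\big(V^p_{a,j-1}V^{p'}_{a',j-1}\,v^q_{a,j}v^{q'}_{a',j}\big)
\approx\sum_j\E_i\big(V^p_{a,j-1}V^{p'}_{a',j-1}\big)\,C_j^{qq'}
\approx\sum_{j'<j}C_{j'}^{pp'}C_j^{qq'}.
\]
By (\ref{def.M}), $\E_i(Q_a^{pq}Q_{a'}^{p'q'})$ is the sum of the left side and its three images under $p\leftrightarrow q$ and $p'\leftrightarrow q'$. Therefore
\[
\E_i(Q_a\otimes Q_{a'})\approx\sum_{j'\ne j}\Pi(C_{j'},C_j)\approx\Pi\Big(\sum_jC_j\Big)\approx\Pi\big(C(|a-a'|/l)\big),
\]
where, by (\ref{riemann}),
\begin{equation}\label{def.C}
C(s)=\big[\phi_0(s)\,c_{t_i}+\theta^{-2}\phi_1(s)\,\gamma_{t_i}\big]/\phi_0(0).
\end{equation}
Each difference $a-a'\in(-l,l)$ occurs $k+O(l)$ times. Averaging over $a,a'$ and using (\ref{scales}), we find that $\E_iM_i^{\otimes2}$ equals
\[
2\theta\eta^2\int_0^1\Pi(C(s))\ds s=\eta^2\,\Xi_i
\]
up to an error of $L^1$-norm at most $K\eta^2(\|\omega_i\|_2+\eta^2)$. The sum of these errors tends to zero by (\ref{osc}) and $\eta^4/h\to0$.
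\end{proof}

In particular,
\begin{equation}\label{maxM}
\sum_i\E\|M_i\|^4\le K\eta^4/h\to0,\qquad\text{so that}\qquad \max_i\|M_i\|\toP0 .
\end{equation}

\begin{lem}\label{lem.orth}
For every real square-integrable martingale $L$,
\[
\mu\sum_i\ \sup_{t_i\le s\le t_{i+1}}\E\big\|\E_i[M_i(L_s-L_{t_i})]\big\|\to0 .
\]
\end{lem}

\begin{proof}
Up to adding its transpose, $\mu M_i$ equals $\sqrt\Delta\sum_j(U_j\otimes\xi_j+\dot U_j\otimes\e_j)$, summed over $ik<j\le(i+1)k$. Here
\[
U_j=\mu\Delta^{-1/2}\av_i(w_{j-a}V_{a,j-1}),
\]
and $\dot U_j$ is defined likewise with $\dot w$. Both are $\G_{j-1}$-measurable, with $L^2$-norm at most $K\mu\Delta^{-1/2}\sqrt l/k\le K$.

\textit{The noise part.} Since $\E(\e_j|\F_{j\Delta-})=0$,
\[
\E_i\big[\dot U_j\otimes\e_j\,(L_s-L_{t_i})\big]=\ind{j\Delta\le s}\,\E_i\big[\dot U_j\otimes\e_j\,(L_{j\Delta}-L_{j\Delta-})\big].
\]
So this part contributes at most $K\sqrt\Delta\sum_{j\le T/\Delta}\lambda_{j\Delta}$, where $\lambda_t=\|L_t-L_{t-}\|_2$. We have $\sum_{t\le T}\lambda_t^2\le\E[L,L]_T<\infty$. The times in any fixed finite set $F$ contribute $o(1)$. By the Cauchy--Schwarz inequality the others contribute at most $K(\sum_{t\le T,\,t\notin F}\lambda_t^2)^{1/2}$, which can be made arbitrarily small.

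\textit{The Brownian part.} By the Kunita--Watanabe decomposition, $\langle\int\sigma\ds W,L\rangle=\int H_t\ds t$ for a predictable $H$ with $\E\int_0^T\|H_t\|^2\ds t<\infty$. Set $U(t)=U_j$ on $((j-1)\Delta,j\Delta]$. The conditional expectation to be bounded is then $\int_{t_i}^s\E_i[U(t)\otimes H_t]\ds t$.

Now $U_j$ is a deterministic linear combination of the $\xi_{j'},\e_{j'}$ with $j'>ik\vee(j-l)$. It is therefore centered given $\G_{ik\vee(j-l)}$, and we may subtract $\E(H_t|\F_{(t-l\Delta)\vee0})$ from $H_t$ without changing the integrand. The total contribution is thus at most
\[
K\int_0^T\big\|H_t-\E(H_t|\F_{(t-l\Delta)\vee0})\big\|_2\ds t .
\]
As $H_t$ is $\F_{t-}$-measurable and $l\Delta\to0$, this tends to zero by martingale convergence and dominated convergence.
\end{proof}

From now on write $\widehat c_i,\widehat\gamma_i,\widehat B_i$ for $\widehat c^{\,n}_{ik},\widehat\gamma^n_{ik},\widehat B(g)^n_{ik}$, and put $\chi_i=\|\widehat\gamma_i-\gamma_{t_i}\|$. Call an array $(R_i)$ \textit{negligible} if
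\[
\max_i\|R_i\|+\mu\sum_i\|R_i\|\toP0 .
\]
It is enough that $\sum_i\|R_i\|\toP0$, and in particular that $\max_i\E\|R_i\|=o(h)$.

\begin{lem}\label{lem.rep}
We have $\widehat c_i=\bar c_i+M_i+R_i$ with $(R_i)$ negligible. Moreover $\sum_i\chi_i^2=O_p(1)$.
\end{lem}

\begin{proof}
\textit{Step 1: jumps.} Over $j\le T/\Delta$ we have $\sum_j\|\Delta^n_jX\|^2=O_p(1)$ and $\sum_j\|\Delta^n_j\e\|^2=O_p(1/\Delta)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{rv}
\sum_j\big\|(\Delta^n_jY)^{\otimes2}-(\Delta^n_j\e)^{\otimes2}\big\|=O_p(\Delta^{-1/2}).
\end{equation}
Each squared increment enters the offsets of the $\widehat c_i$ with total weight at most $K/k$. Replacing $\widehat Y$ by $\widehat\e$ therefore costs $O_p(\eta^2)$ over all blocks together. Apply Lemma \ref{lem.jump} as well, and then discard the window $a=ik$, which contributes $O(1/k)=o(h)$ in $L^1$. Up to a negligible array, $\widehat c_i$ is now
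\[
\av_i\Big((V_a+D_a)^{\otimes2}-\frac12\sum_j\dot w_{j-a}^2(\e_{j+1}-\e_j)^{\otimes2}\Big).
\]

\textit{Step 2: drift.} By (\ref{drift}), $D_a^{\otimes2}=o(h)$, and $R'_i=\av_i(V_a\otimes D_a)$ satisfies $\sum_i\E\|R'_i\|^2\le K\eta^2$. So $\max_i\|R'_i\|\toP0$. Let $\bar b_i$ be the block average of $b$, and $\beta_i^2=\E\int_{t_i}^{t_{i+1}}\|b_s-\bar b_i\|^2\ds s$. Block averages of a function converge to it in $L^2[0,T]$ and $b$ is bounded, so $\sum_i\beta_i^2\to0$.

Split $D_a$ according to $b=\bar b_i+(b-\bar b_i)$. The first part is $O(\eta\sqrt h)$ and does not depend on $a$, and $\|\av_i(V_a)\|_2\le K\eta$ by (\ref{avg}). The second part $D'_a$ satisfies $\E\av_i\|D'_a\|^2\le K\eta^2\beta_i^2$, by the first inequality in (\ref{drift}). Hence
\[
\mu\sum_i\E\|R'_i\|\le K\mu\sum_i\big(\eta^2\sqrt h+\eta\beta_i\big)\le K\eta+K\Big(\sum_i\beta_i^2\Big)^{1/2}\to0 ,
\]
and $D_a$ may be dropped.

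\textit{Step 3: the diagonal.} By (\ref{md}) there are $L^2$-bounded martingale differences $z_j,z'_j$ such that
\begin{equation}\label{noise.sq}
\tfrac12(\e_{j+1}-\e_j)^{\otimes2}=\tfrac12(\gamma^*_j+\gamma^*_{j+1})+z_j+z'_{j+1}.
\end{equation}
Expanding $v_{a,j}^{\otimes2}$ by (\ref{md}) too, we get
\[
V_a^{\otimes2}-\frac12\sum_j\dot w_{j-a}^2(\e_{j+1}-\e_j)^{\otimes2}
=Q_a+\sum_jw_{j-a}^2c^*_j+\frac12\sum_j\dot w_{j-a}^2(\gamma^*_j-\gamma^*_{j+1})+\sum_jz_{a,j},
\]
with $z_{a,j}$ as in (\ref{avg}) and $\|z_{a,j}\|_2\le K/l$. Apply $\av_i$. The first term gives $M_i$. The last is $O(k^{-1/2})=o(h)$ in $L^2$. The third is $O(1/l)=o(h)$, by summation by parts and (\ref{weights}).

The second term gives $\int_{t_i}^{t_{i+1}}c_s\pi(s)\ds s$, where $\pi$ is a probability density bounded by $1/((k-l)\Delta)$. Thus $\int|\pi-1/h|=2\int(\pi-1/h)^+\le2l/(k-l)$. So this term differs from $\bar c_i$ by at most $K\eta^2\omega_i$, which is negligible by (\ref{osc}).

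\textit{Step 4: the noise covariance.} By (\ref{rv}), replacing $Y$ by $\e$ in the $\widehat\gamma_i$ causes errors whose norms sum to $O_p(\Delta^{-1/2}/m_n)=O_p(1)$. Their squares then also sum to $O_p(1)$. By (\ref{noise.sq}), what remains differs from $\gamma_{t_i}$ by a variable with second moment at most $K(\E\omega_i^2+1/m_n)$. Conclude by (\ref{osc}) and $1/m_n\le K/l=o(h)$.
\end{proof}

\subsection{Structure}\label{apdx:structure}
By convexity, $\bar c_i\in\s_1$. By Lemma \ref{lem.rep} and (\ref{maxM}), $\max_i\|\widehat c_i-\bar c_i\|\toP0$. Multiplying $g$ by a smooth cutoff equal to one near $\s_1$ therefore changes the estimator on $[0,T]$ only with vanishing probability. So we may assume that $g$ is $\mathcal C^3$ everywhere, with compact support. This is the spatial localization of \cite{ltt17}.

Put $g'_i=\partial g(c_{t_i})$ and $g''_i=\partial^2g(c_{t_i})$. Expand $g$ around $\bar c_i$, and then expand its derivatives around $c_{t_i}$:
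\begin{align*}
g(\widehat c_i)&=g(\bar c_i)+g'_iM_i+g''_i\big[(\bar c_i-c_{t_i})\otimes M_i\big]+\tfrac12g''_iM_i^{\otimes2}\\
&\qquad+O\big(\|R_i\|+\|M_i\|^3+\omega_i^2\|M_i\|+\omega_i\|M_i\|^2\big),\\
\frac1h\int_{t_i}^{t_{i+1}}g(c_s)\ds s&=g(\bar c_i)+O(\omega_i^2),\\
\widehat B_i&=\tfrac12\eta^2g''_i\,\Xi_i+\eta^2\,O\big(\|R_i\|+\|M_i\|+\omega_i+\chi_i+\chi_i^2\big).
\end{align*}
In the second formula the linear term integrates to zero. The third holds because $\partial^2g(x)\Xi(x,z)$ is a quadratic polynomial in $z$ whose coefficients are bounded and Lipschitz in $x$.

The difference $\widehat S(g)_t-h\sum_{i<N_t}[g(\widehat c_i)-\widehat B_i]$ has norm at most $h\max_i\|g(\widehat c_i)-\widehat B_i\|=O_p(h)$, and $\int_{hN_t}^tg(c_s)\ds s=O(h)$. Hence, uniformly in $t\le T$,
\begin{equation}\label{decomp}
\frac\mu h\big[\widehat S(g)_t-S(g)_t\big]=\mu\sum_{i<N_t}g'_iM_i+\mu\sum_{i<N_t}\big(e_{i,1}+e_{i,2}+e_{i,3}\big)+O_p(\mu),
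\end{equation}
where
\[
e_{i,1}=\tfrac12g''_i\big[M_i^{\otimes2}-\eta^2\Xi_i\big],\qquad e_{i,2}=g''_i\big[(\bar c_i-c_{t_i})\otimes M_i\big],
\]
and, by Young's inequality and $\omega_i\le K$,
\[
\|e_{i,3}\|\le K\big(\|R_i\|+\omega_i^2+\chi_i^2+\|M_i\|^3+\eta^3\big).
\]

\subsection{Asymptotic negligibility}\label{apdx:neg}
We show that the three error sums in (\ref{decomp}) tend to zero in probability, uniformly in $t\le T$.

For the first, $\sum_i\E\|\E_ie_{i,1}\|\to0$ by Lemma \ref{lem.cov}. The sum of the $e_{i,1}-\E_ie_{i,1}$ is a martingale, and tends to zero by Doob's inequality and (\ref{maxM}).

For the second, write $c=L+A$ with $L$ a bounded martingale and $A$ of bounded total variation. Accordingly $\bar c_i-c_{t_i}=L^\circ_i+A^\circ_i$, where $L^\circ_i=h^{-1}\int_{t_i}^{t_{i+1}}(L_s-L_{t_i})\ds s$. Since $\sum_i\|A^\circ_i\|\le K$, the process $A$ contributes at most $K\mu\max_i\|M_i\|$. Lemma \ref{lem.orth}, applied to the entries of $L$ and averaged over $s$, gives
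\[
\mu\sum_i\E\big\|\E_i(L^\circ_i\otimes M_i)\big\|\to0 .
\]
What is left is a martingale with second moment at most $K\mu^2\sum_i\E(\|L^\circ_i\|^4+\|M_i\|^4)$. This is $O(\mu^2)$, because the $L^\circ_i$ are bounded and $\sum_i\E\|L^\circ_i\|^2\le K$. Doob's inequality applies again.

For the third, $(R_i)$ is negligible, $\mu\sum_i(\omega_i^2+\chi_i^2)=O_p(\mu)$, and
\[
\mu\sum_i\big(\E\|M_i\|^3+\eta^3\big)\le K\mu\eta^3/h=K\eta^2/\sqrt h\to0 .
\]

\subsection{Stable convergence in law}\label{apdx:stable}
It remains to check (\ref{jacod}) for $\zeta_i=\mu g'_iM_i$. Since $\mu^2\eta^2=h$, Lemma \ref{lem.cov} gives
\[
\sum_{i<N_t}\E_i\zeta_i^{\otimes2}=h\sum_{i<N_t}(g'_i\otimes g'_i)\,\Xi_i+o_p(1)\toP\mathcal V_\Xi(g)_t ,
\]
because the main term is a Riemann sum of a bounded c\`adl\`ag process. The same lemma gives $\sum_i\E\|\zeta_i\|^4\le K\mu^4\eta^4/h=Kh$. The last condition follows from Lemma \ref{lem.orth} with $s=t_{i+1}$, as $g'_i$ is bounded and $\F_{t_i}$-measurable. Since $T$ was arbitrary, Theorem \ref{CLT} is proved. \qed

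\section{Derivation for Theorem \ref{CLT.psd}}
Under (\ref{tuning.psd}), the bound $\delta>1/10$ says that $\Delta^{2\delta}=o(h/\mu)$. Note also that $h/\mu=\mu\eta^2$. Lemmas \ref{lem.jump} and \ref{lem.orth} use only Appendix \ref{apdx:prelim} and hold as they stand. The rest of Appendix \ref{apdx:thm1} changes in three places.
\begin{enumerate}
\item By (\ref{riemann}), $\gamma_{t_i}$ in (\ref{def.C}) acquires the factor $\Delta^{2\delta}$. Since $\Xi(c_{t_i},\Delta^{2\delta}\gamma_{t_i})=\Sigma(c_{t_i})+O(\eta^2)$, Lemma \ref{lem.cov} holds with $\Xi_i=\Sigma(c_{t_i})$.
\item In Lemma \ref{lem.rep} there is no offset to replace in Step 1, and Step 4 is not needed. In Step 3 the third term becomes $\sum_j\dot w_{j-a}^2\gamma^*_j=O(\Delta^{2\delta})$. It is negligible because $\mu\Delta^{2\delta}/h\to0$. So the representation holds for $\widetilde c^{\,n}_{ik}$.
\item The correction is $\frac12\eta^2\partial^2g(x)\Xi(x,0)$ at $x=\widetilde c^{\,n}_{ik}$. Its expansion in Section \ref{apdx:structure} therefore holds with $\chi_i=0$.
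\end{enumerate}
Sections \ref{apdx:structure}--\ref{apdx:stable} now give the limit $Z_\Sigma(g)$. \qed

\section{Derivation for Proposition \ref{long}}
We may take the H\"older component to start at zero. Its H\"older seminorm on $[0,t]$ is finite, adapted, nondecreasing and left-continuous in $t$. So it can be made bounded in the localization of Appendix \ref{apdx:prelim}.

The decomposition of $c$ was used only in (\ref{osc}) and for $e_{i,2}$ in Section \ref{apdx:neg}. In the first place, the new component adds at most $Kh^{2\varpi-1}$ to the bound on $\sum_i\E\omega_i^2$. In the second, it adds a term of $L^1$-norm at most
\[
K\mu\sum_ih^\varpi\,\E\|M_i\|\le Kh^{\varpi-1/2}.
\]
Both quantities tend to zero. \qed

\end{document}
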